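# The Number of Strategies Needed to Implement Cooperative Games

Claude

*Autonomous unpublished manuscript*

**Abstract**

A normal-form game implements a cooperative game if, however the players are partitioned, every solution of the game among the resulting coalitions pays each coalition its value. Chan (2024) constructs implementations with $2^{n-1}$ strategies for each of $n$ players. This paper proves that, under Nash equilibrium in mixed strategies, 15 strategies per player suffice for every characteristic function form game in which the grand coalition is efficient, whatever the number of players. More generally, $2r+15$ suffice when the grand coalition is efficient and externalities have order at most $r$, meaning that a coalition's value is a sum of terms that each involve at most $r$ other coalitions. For fixed $r$ and large $n$, some such games need at least $r+2$. Randomization is essential: under rationalizability or pure Nash equilibrium, an explicit superadditive game without externalities needs $\Omega(n/\log n)$ strategies.

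## 1. Introduction

A worth function lists exponentially many numbers, while the economic interactions that it summarizes often give each participant only a few options. It is therefore natural to ask whether a non-cooperative foundation for a cooperative game must rely on large strategy sets. If it must, then a limit on what individuals can do is also a restriction on what coalitions can be worth.

The classical foundation does use large strategy sets. Von Neumann and Morgenstern (1944) recovered a characteristic function from maximin payoffs by asking each player to name the coalition that they wish to join. Later work, including Ichiishi (1981), Zhao (1992) and Ray and Vohra (1997), replaced maximin behavior with equilibrium play between coalitions. The closest paper to this one is Chan (2024), which formulates the inverse problem for such play. Chan implements superadditive games under Nash equilibrium, rationalizability and trembling hand perfect equilibrium, with strict superadditivity required in some cases. Each player again names a coalition and so has $2^{n-1}$ strategies. We know of no earlier general construction under Nash equilibrium whose strategy sets stay bounded as $n$ grows.

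There is good reason to doubt that one exists. A game with $m$ strategies per player has $nm^n$ payoff entries. An implementation must satisfy an equation for every coalition in every partition, and the number of partitions grows faster than any exponential. Moreover, these equations must hold at every equilibrium. For games without externalities the equations are highly redundant, but we shall see that pure strategies cannot exploit this redundancy.

Mixed strategies can. In our construction, all but three coalitions draw a random color from a short list. A coalition becomes visible when no other coalition draws its color, and it is then paid its value divided by the probability of this event. The main difficulty is to make every equilibrium take this form, since a coalition may pose as several coalitions and the payoff function does not observe the true partition.

Several tools are borrowed. Adding a large incentive term to a term that carries the worth function follows Chan (2024). Eliminating strategies in layers of decreasing stakes is in the spirit of Abreu and Matsushima (1992). The payments use the inverse probability weights of Horvitz and Thompson (1952). One coalition absorbs imbalances as in Holmström (1982), and two others store real numbers in their mixing probabilities as in Daskalakis, Goldberg and Papadimitriou (2009).

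This paper proves that every game with an efficient grand coalition and externalities of order at most $r$ is implementable under Nash equilibrium with $2r+15$ strategies per player (Theorem 1). Superadditivity is not needed. The bound is optimal up to a constant factor whenever $r+2\le n/\ln n$, and at least $r+2$ strategies are needed in the worst case for fixed $r$ and large $n$ (Theorem 2). The paper then turns to the choice of solution concept. No constant bound holds under rationalizability, even without externalities (Theorem 3), and bounded implementations under Nash equilibrium may require a constant fraction of the coalitions to randomize (Theorem 4).

## 2. Preliminaries

### 2.1 Notation and Definitions for Non-Cooperative Games

Let $N=\{1,\dots,n\}$ with $n\ge2$, and let $\Gamma=(N,(X_i)_{i\in N},(u_i)_{i\in N})$ be a finite normal-form game. Its *size* is $\max_i|X_i|$. For a coalition $S$, write $X_S=\times_{i\in S}X_i$ and $u_S=\sum_{i\in S}u_i$. We use the same subscript for sums of other payoff vectors.

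**Definition 1: Composite Games (Chan, 2024)**

For a partition $\pi$ of $N$, the *composite game* $\Gamma_\pi$ has the coalitions $S\in\pi$ as its players, with strategy sets $X_S$ and payoffs $u_S$.

Since $S$ is a single player of $\Gamma_\pi$, its mixed strategies are the lotteries over $X_S$. Distinct coalitions randomize independently. Nash equilibria may be pure or mixed unless we say otherwise.

### 2.2 Notation and Definitions for Cooperative Games

A partition function form game $(N,v)$ assigns a real number $v(S,\pi)$ to each partition $\pi$ and each $S\in\pi$. It is in characteristic function form if this number depends only on $S$. We abbreviate $v(N,\{N\})$ to $v(N)$.

**Definition 2: Implementability (Chan, 2024)**

$\Gamma$ *implements* $(N,v)$ under a solution concept if, for every $\pi$, the game $\Gamma_\pi$ has a solution and every solution gives each $S\in\pi$ the expected payoff $v(S,\pi)$.

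**Definition 3: Cohesiveness**

The *loss* at $\pi$ is $\Delta(\pi)=v(N)-\sum_{S\in\pi}v(S,\pi)$. The game is *cohesive* if $\Delta(\pi)\ge0$ for all $\pi$, that is, if the grand coalition is efficient.

**Lemma 1:** *Any game implementable under Nash equilibrium is cohesive.*

**Proof:** The grand coalition maximizes $u_N$, so $v(N)=\max_x u_N(x)$. For any $\pi$, the sum $\sum_{S\in\pi}v(S,\pi)$ is an expectation of $u_N$. ∎

We call a game *superadditive* if merging any two or more coalitions of a partition, with the rest held fixed, never lowers their total value. It is *strictly superadditive* if such a merger always raises it. Superadditive games are cohesive.[^1]

[^1]: Chan's definition asks this only of mergers of two coalitions, although the proof of Chan's Theorem 1 uses the stronger form. The two forms agree without externalities but differ in general (Hafalir, 2007). Let three separate players be worth 4 each, any pair 9, the player left out of a pair 1, and the grand coalition 11. Every merger of two coalitions is profitable, yet the game is not cohesive and so has no implementation under Nash equilibrium.

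**Definition 4: Order of Externalities**

For an integer $r\ge0$, the game has *externalities of order at most $r$* if there are real numbers $w_k(S,\mathcal Q)$, indexed by integers $k$, coalitions $S$ and families of coalitions $\mathcal Q$, such that for all $S\in\pi$:

$$v(S,\pi)=\sum_{\mathcal Q\subseteq\pi\setminus\{S\},\ |\mathcal Q|\le r}w_{|\pi|}(S,\mathcal Q)\tag{1}$$

Order zero covers all characteristic functions and also allows values to depend on the number of coalitions. Order one allows each outside coalition to have an arbitrary additive effect on $S$.

## 3. The Construction, with Examples

Fix a cohesive game satisfying (1). Let $q\ge3$ be the smallest odd integer with $q\ge r+2$, and call the elements of $\mathbb Z_q$ *colors*. Each player other than player 1 has the following $2q+9$ strategies:

- five *referee* strategies, $\mathrm{ref}(0)$ and $\mathrm{ref}(y,z)$ for $y,z\in\{-1,1\}$;
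- one *witness* strategy;
- three *claims*, $\mathrm{claim}(t)$ for $t\in\{1,2,3\}$;
- $2q$ *ordinary* strategies, $\mathrm{lead}(c)$ and $\mathrm{follow}(c)$ for $c\in\mathbb Z_q$.

Player 1 has only the referee strategies.

At a pure profile $x$, let $V$ be the set of players other than 1 who use a referee strategy. We call them *volunteers*. Let $W$, $L$ and $F$ be the sets of witnesses, leaders and followers, and let $c_i$ be the color of $i\in L\cup F$. The three *officers* are $o_1=1$, $o_2=\min V$ and $o_3=\min W$, where $\min\emptyset=n+1$ marks a vacant office.

The intended play is as follows. The officers belong to three different coalitions, whose other members identify themselves by their claims. Every remaining coalition appoints one leader and gives all its members the same uniformly random color.

For a large parameter $\theta$, payoffs are:

$$u=\theta^5f^1+\theta^4f^2+\theta^3f^3+\theta^2f^4+\theta f^5+g\tag{2}$$

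None of the six terms depends on $\theta$, and only $g$ depends on $v$. In their definitions, "pays" denotes a transfer between players, which may be negative. "Gains" and "loses" affect only the player named. Unmentioned payoffs are zero.

**The term $f^1$** selects the second officer. It is the sum of two parts.

- (a) Each player $i$ with $1<i<o_2$ pays $o_2-i$ to player 1.
- (b) If $|V|\ge2$, then $o_2$ gains 1. For each $j\in V\setminus\{o_2\}$, players $j$ and 1 each lose 2.

**The term $f^2$** selects the third officer, if there is one. It is zero unless $|V|=1$, in which case it is the sum of three parts.

- (a) For $t\in\{1,2\}$, each player using $\mathrm{claim}(t)$ pays 1 to $o_t$. Each player $i<o_3$ using $\mathrm{claim}(3)$ or an ordinary strategy loses 1.
- (b) If $|W|\ge2$, then $o_3$ gains 1. For each $j\in W\setminus\{o_3\}$, players $j$, $o_1$ and $o_2$ each lose 3.
- (c) Let $\omega=\mathbf 1(W\ne\emptyset)$. For $t\in\{1,2\}$, let $\gamma_t=0$ if $o_t$ uses $\mathrm{ref}(0)$ and $\gamma_t=1$ otherwise. Then $o_t$ gains $\gamma_{3-t}-\omega-\mathbf 1(\gamma_t\ne\omega)$.

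Call $x$ *regular* if $|V|=|W|=1$ and $\gamma_1=\gamma_2=1$. The terms $f^3$, $f^4$ and $f^5$ are zero at all other profiles. At a regular profile, let $\mathrm{ref}(y_t,z_t)$ be the strategy of $o_t$ for $t\in\{1,2\}$, and define:

$$\Phi=|L|+2|F|+3\,|\{i:x_i=\mathrm{claim}(3)\}|,\qquad \eta_t=\Phi-3ny_t\tag{3}$$

We think of $\eta_t$ as the error in officer $t$'s guess of $\Phi$. Since $0\le\Phi<3n$, it is negative if $y_t=1$ and positive if $y_t=-1$.

**The term $f^3$** elicits the claims. Each player using $\mathrm{claim}(3)$ pays 1 to $o_3$. In addition, $o_1$ pays $\eta_2$ to $o_3$, and $o_2$ pays $\eta_1$ to $o_3$.

**The term $f^4$** makes the leaders play a form of rock-paper-scissors. Define $\psi$ on $\mathbb Z_q$ by $\psi(1)=1$, $\psi(-1)=-1$ and $\psi=0$ elsewhere. Each $\ell\in L$ gains $\sum_{\ell'\in L}\psi(c_\ell-c_{\ell'})$.

**The term $f^5$** rewards having one leader and one color. Let $\chi(0)=1$ and $\chi(c)=-1/(q-1)$ for $c\ne0$, so that $\chi$ sums to zero. Officer $o_3$ pays $(1-1/n)\eta_2$ to each player in $L\cup F$. To each $j\in F$, officer $o_3$ also pays $\big(\sum_{\ell\in L}\chi(c_j-c_\ell)\big)-1$.

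**The term $g$** delivers the values. Let $T_t$ consist of $o_t$ and the players using $\mathrm{claim}(t)$. A *color class* is the set of all players in $L\cup F$ with a given color.

At a regular profile, the family $\mathcal D(x)$ of *displayed* sets consists of $T_1,T_2,T_3$ and those color classes that contain exactly one leader. The *head* of a displayed set is its officer or leader. For $0\le d\le\min(K,q-1)$, let:

$$p(K,d)=\frac{q(q-1)\cdots(q-d+1)\,(q-d)^{K-d}}{q^K}>0\tag{4}$$

Set $\hat v(S,x)=0$ if $S$ is not displayed. Otherwise set:

$$\hat v(S,x)=\sum_{\mathcal Q\subseteq\mathcal D(x)\setminus\{S\},\ |\mathcal Q|\le r}\frac{w_{|L|+3}(S,\mathcal Q)}{p(|L|,d(S,\mathcal Q))}\tag{5}$$

Here $d(S,\mathcal Q)$ is the number of color classes in $\mathcal Q\cup\{S\}$. It is at most $\min(|L|,r+1)$, so (5) is well-defined. Let $D=\max_\pi\Delta(\pi)$ and:

$$\eta_3=v(N)-\sum_{S\in\mathcal D(x)}\hat v(S,x)-D(1+z_1)\tag{6}$$

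We define $g$ in three cases.

- If $x$ is regular, the head of each displayed set $S$ gains $\hat v(S,x)$. In addition, $o_3$ gains $\eta_3$, and $o_1$ pays $H=\eta_1\eta_2+z_2\eta_3$ to $o_2$.
- If $|V|=1$ and $T_1\cup T_2=N$, then $o_t$ gains $v(T_t,\{T_1,T_2\})$ for $t\in\{1,2\}$.
- At all other profiles, player 1 gains $v(N)$.

**Example 1 (Characteristic Function Form Games):**

Here $r=0$ and $q=3$, so the size is 15. Under the intended play with $K+3$ coalitions, a coalition $S$ without an officer is displayed with probability $(2/3)^{K-1}$. It then receives $(3/2)^{K-1}v(S)$ from $g$. These payments may add up to far more than $v(N)$, but $o_3$ covers any excess through $\eta_3$. The total payoff falls short of $v(N)$ only through $z_1$, whose distribution is pinned down by the bet $H$.

**Example 2 (Cournot Competition):**

With inverse demand $a-bQ$ and interior equilibria, Chan (2024) obtains the following worth function, in which $\kappa_T$ is the lowest marginal cost in cartel $T$:

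$$v(S,\pi)=\frac{\big(a+\sum_{T\in\pi\setminus\{S\}}\kappa_T-|\pi|\kappa_S\big)^2}{(|\pi|+1)^2\,b}$$

Expanding the square shows that its externalities have order at most two. It is cohesive because industry profit cannot exceed the monopoly profit of the lowest-cost firm. The construction therefore has $q=5$ and size 19 for any number of firms.

## 4. Theorems on the Size of Implementations Under Nash Equilibrium

### 4.1 The Upper Bound

**Theorem 1:** *Any cohesive partition function form game with externalities of order at most $r$ has an implementation under Nash equilibrium of size at most $2r+15$. For $r\le1$, size 15 suffices.*

The game of Section 3 has the required size. We show that it implements $(N,v)$ for all sufficiently large $\theta$.

In Lemmata 2–6, fix a partition $\pi=\{S_1,\dots,S_k\}$ with $k\ge2$, indexed so that the players $i_t=\min S_t$ are increasing. Thus $i_1=1$, and every player below $i_t$ belongs to $S_1\cup\dots\cup S_{t-1}$.

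Lemmata 2–4 eliminate strictly dominated strategies of $\Gamma_\pi$ in turn. Each elimination compares two strategies of a coalition against all surviving strategies of the others. One of the two does better by at least 1 in $f^1$, $f^2$ or $f^3$, and they tie in all earlier terms of (2). This gives strict dominance for large $\theta$. Every Nash equilibrium is supported on the surviving profiles.

**Lemma 2:** *After elimination based on $f^1$, every surviving profile has $V=\{i_2\}$ and $f^1_S=0$ for all $S\in\pi$.*

**Proof:** For the coalition under consideration, let $h$ be the number of volunteers outside it.

Suppose that $S_1$ has volunteers and withdraws them all. This weakly raises $o_2$ and hence its income from (a). If $h=0$, then $o_2$ becomes $n+1$ and every outsider pays at least 1 more, while the payoff of $S_1$ from (b) moves from at most 0 to 0. If $h\ge1$, its payoff from (b) moves from at most $1-2h$ to $2-2h$. So $S_1$ has no volunteers.

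Now $S_2$ earns $\mathbf 1(h\ge1)$ when $i_2$ is its only volunteer, and (b) never gives it more than this. If $i_2$ does not volunteer, then $i_2$ pays at least 1 under (a). If $i_2$ and another member both volunteer, then (b) gives $S_2$ at most $-1$. So $i_2$ is its only volunteer.

Each later coalition now loses 2 per volunteer and is otherwise unaffected, so it has none. The only remaining payments are within $S_1$. ∎

**Lemma 3:** *After further elimination based on $f^2$, the following hold. If $k=2$, then $T_1=S_1$ and $T_2=S_2$. If $k\ge3$, then every surviving profile is regular, $o_3=i_3$, $T_1\subseteq S_1$, $T_2\subseteq S_2$, and $f^2_S=0$ for all $S\in\pi$.*

**Proof:** Let $h$ now count the witnesses outside the coalition under consideration.

Take $t\in\{1,2\}$. We omit $\gamma_{3-t}$ and the payments by outsiders to $o_t$, which $S_t$ cannot affect. Consider the strategy in which $o_t$ uses $\mathrm{ref}(0)$ and all other members use $\mathrm{claim}(t)$. It earns 0 if $h=0$, and $-3(h-1)-2=1-3h$ if $h\ge1$.

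A strategy with a witness earns at most 0 from (a) and at most $-1$ from (c). From (b) it earns at most 0 if $h=0$ and at most $1-3h$ if $h\ge1$. It is therefore worse by at least 1, so $S_1$ and $S_2$ have no witnesses.

If $k=2$, then $W=\emptyset$. Coalition $S_t$ loses 1 if $\gamma_t=1$, and 1 for each member other than $o_t$ who does not use $\mathrm{claim}(t)$. This proves the first assertion.

Let $k\ge3$. Coalition $S_3$ earns $\mathbf 1(h\ge1)$ if $i_3$ is its only witness and none of its members uses $\mathrm{claim}(1)$ or $\mathrm{claim}(2)$. Part (b) never gives it more than this. Each such claim costs 1. If $i_3$ is not a witness, then $i_3<o_3$, so $i_3$ pays or loses 1. With two or more witnesses, $S_3$ gets at most $-2$ from (b). Hence all other strategies of $S_3$ are eliminated, and $o_3=i_3$.

Each later coalition now loses 3 per witness and 1 per use of $\mathrm{claim}(1)$ or $\mathrm{claim}(2)$, and is otherwise unaffected. It therefore uses none of these.

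Finally, $\omega=1$. For $t\in\{1,2\}$, coalition $S_t$ incurs a cost of 1 if $\gamma_t=0$, of 1 for each member using $\mathrm{claim}(3-t)$, and of 1 for each member below $i_3$ using $\mathrm{claim}(3)$ or an ordinary strategy. It can avoid all these costs at once and so does. Parts (b) and (c) then vanish, and all payments in (a) are within coalitions. ∎

For the next three lemmata, assume $k\ge3$. We call $S_4,\dots,S_k$ the *ordinary coalitions* and let $K=k-3$ be their number.

**Lemma 4:** *After further elimination based on $f^3$, we have $T_t=S_t$ for $t\in\{1,2,3\}$. The surviving strategies of an ordinary coalition are exactly those in which all its members use ordinary strategies.*

**Proof:** Again we omit terms that a coalition cannot affect. For $t\in\{1,2\}$, coalition $S_t$ receives $-\Phi$ less its number of uses of $\mathrm{claim}(3)$. By Lemma 3, a member other than $o_t$ who does not use $\mathrm{claim}(t)$ must use $\mathrm{claim}(3)$ or an ordinary strategy, and so adds at least 1 to $\Phi$. Hence all such members use $\mathrm{claim}(t)$.

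Coalition $S_3$ receives $2\Phi$, so its members other than $o_3$ all use $\mathrm{claim}(3)$. An ordinary coalition loses 1 per use of $\mathrm{claim}(3)$ and is otherwise unaffected. ∎

Call a strategy of an ordinary coalition *honest* if it has exactly one leader and all members have the same color.

**Lemma 5:** *Consider a mixed profile of surviving strategies in which every ordinary coalition is honest, and all but at most one of them have uniformly distributed colors. Then $\mathcal D(x)\subseteq\pi$ with probability one, and $\mathbb E\,\hat v(S,x)=v(S,\pi)$ for all $S\in\pi$.*

**Proof:** We have $|L|=K$. A color class is a union of ordinary coalitions, and it is displayed exactly when it consists of one coalition. So $\mathcal D(x)\subseteq\pi$.

Adding a common element of $\mathbb Z_q$ to all colors leaves (5) unchanged. After adding an independent uniform element, the $K$ colors are independent and uniform. Any $d$ given ordinary coalitions are all displayed exactly when they have distinct colors that the other $K-d$ avoid. This has probability $p(K,d)$, so the expectation of (5) is (1). ∎

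The next lemma cannot be proved by dominance, since the coalitions must be indifferent among colors. We instead add up their gains from particular deviations.

**Lemma 6:** *For large $\theta$, every ordinary coalition is honest with probability one in every Nash equilibrium of $\Gamma_\pi$. If $K\ge2$, each of their colors is uniformly distributed.*

**Proof:** Let $\sigma$ be an equilibrium, and let $S$ and $T$ range over the ordinary coalitions. On surviving profiles these coalitions receive nothing from $f^1$, $f^2$ and $f^3$. Constants implicit in $O(\cdot)$ may depend on $n$, $q$ and $g$, but not on $\theta$ or $\sigma$.

Let $\delta_S$ be the probability that $S$ is not honest. Let $\nu_S(c)$ be its expected number of leaders of color $c$, and define:

$$\mu_S(c)=\nu_S(c)-\frac1q\sum_{c'}\nu_S(c'),\qquad \mu_{-S}=\sum_{T\ne S}\mu_T,\qquad \delta=\sum_S\delta_S,\qquad \varepsilon=\sum_S\|\mu_{-S}\|_\infty$$

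If $K\ge2$, then $\mu_T=\frac1{K-1}\sum_S\mu_{-S}-\mu_{-T}$, so $\|\mu_T\|_\infty\le2\varepsilon$. The probability that $T$ is honest with color $c$ is within $n\delta_T$ of $\nu_T(c)$, and $\sum_c\nu_T(c)=1+O(\delta)$. Thus, if $K\ge2$:

$$\Pr(T\text{ is honest with color }c)=1/q+O(\delta+\varepsilon)\tag{7}$$

*Gains in $f^4$.* An honest strategy of $S$ with color $c$ earns $\mu_{-S}(c-1)-\mu_{-S}(c+1)$ from $f^4$ in expectation. Let $M_S$ be the largest of these $q$ numbers, and let $\tau_S$ be an honest pure strategy that attains it. The numbers sum to zero, so $M_S\ge0$.

As $q$ is odd, any color can be reached from any other in fewer than $q$ steps of $+2$. Any two entries of $\mu_{-S}$ therefore differ by at most $qM_S$. These entries sum to zero, so $M_S\ge\|\mu_{-S}\|_\infty/q$. Since $\psi$ is odd, the payoffs from $f^4$ at $\sigma$ sum to zero. Hence the gains in $f^4$ from the unilateral deviations to $\tau_S$ sum to $\sum_SM_S\ge\varepsilon/q$.

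*Gains in $f^5$.* If $S$ has $s$ members and $h$ leaders, it contributes $2s-h$ to $\Phi$. Up to terms that it cannot affect, it therefore receives $I_S+J_S$, where:

$$I_S=\sum_{j\in F\cap S}\Big(\sum_{\ell\in L\cap S}\chi(c_j-c_\ell)-1\Big)-\Big(1-\frac1n\Big)sh,\qquad J_S=\sum_{j\in F\cap S}\ \sum_{\ell\in L\setminus S}\chi(c_j-c_\ell)$$

Since $\chi\le1$:

$$I_S\le(s-h)(h-1)-\Big(1-\frac1n\Big)sh=-s+h\Big(1-h+\frac sn\Big)$$

Honest strategies give $I_S=-s+s/n$. If $h\ne1$, then $I_S\le-s$. If $h=1$ and some follower differs in color from the leader, then $I_S$ is below the honest level by more than 1. So every dishonest strategy falls short by at least $1/n$.

Because $\chi$ sums to zero, the expectation of $J_S$ given any pure strategy of $S$ is $\sum_{j\in F\cap S}\sum_c\chi(c_j-c)\mu_{-S}(c)=O(\varepsilon)$. The gains in $f^5$ thus sum to at least $\delta/n-O(\varepsilon)$.

*Gains in $g$.* By (7), each ordinary coalition other than $S$ is within $O(\delta+\varepsilon)$, in total variation, of honest play with a uniform color. This is vacuous if $K=1$. By Lemma 5, the expectation of $g_S$ is $v(S,\pi)+O(\delta+\varepsilon)$ both at $\sigma$ and after the deviation to $\tau_S$.

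No deviation is profitable. Summing over $S$, we obtain a constant $C$, independent of $\theta$ and $\sigma$, such that:

$$0\ge\theta^2\frac\varepsilon q+\theta\Big(\frac\delta n-C\varepsilon\Big)-C(\delta+\varepsilon)$$

For large $\theta$, the coefficients of $\delta$ and $\varepsilon$ are both positive. Hence $\delta=\varepsilon=0$, and (7) gives uniformity. ∎

**Proof of Theorem 1:** There are finitely many partitions, so one value of $\theta$ serves for all of them. Each composite game is finite and so has a Nash equilibrium.

First let $\pi=\{N\}$. At every profile, $f^1_N\le0$, $f^2_N\le0$ and $f^3_N=f^4_N=f^5_N=0$. For part (c) of $f^2$, this uses $\gamma_t-\omega\le\mathbf 1(\gamma_t\ne\omega)$. In the three cases defining $g$, the total $g_N$ equals $v(N)-D(1+z_1)$, $v(N)-\Delta(\{T_1,T_2\})$ and $v(N)$ respectively. By cohesiveness, $u_N\le v(N)$. Equality holds whenever $V=\emptyset$, so the grand coalition earns $v(N)$.

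If $|\pi|=2$, Lemmata 2 and 3 and the second case in the definition of $g$ give each coalition its value. The terms $f^1,\dots,f^5$ contribute nothing to either coalition at the surviving profile.

Now let $|\pi|\ge3$ and fix any equilibrium. By Lemmata 4 and 6, $\Phi$ is constant and Lemma 5 applies. In particular, $\mathbb E\eta_3=\Delta(\pi)-D(1+\mathbb Ez_1)$. The first two coalitions receive:

$$u_{S_1}=-\theta^3\eta_2+\hat v(S_1,x)-H,\qquad u_{S_2}=-\theta^3\eta_1+\hat v(S_2,x)+H$$

The only choice left to $S_t$ is $(y_t,z_t)$, which affects its own payoff only through $H$. Thus $S_1$ minimizes and $S_2$ maximizes $\mathbb EH$. By independence:

$$\mathbb EH=\mathbb E\eta_1\,\mathbb E\eta_2+\mathbb Ez_2\,\mathbb E\eta_3$$

Recall that $\eta_1$ and $\eta_2$ can be given either sign and that $0\le\Delta(\pi)\le D$. So $S_1$ can arrange $\mathbb E\eta_1=\mathbb E\eta_3=0$, and $S_2$ can arrange $\mathbb E\eta_2=\mathbb Ez_2=0$. It follows that $\mathbb EH=0$ in equilibrium.

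If $\mathbb E\eta_1$ or $\mathbb E\eta_3$ were non-zero, $S_2$ could make $\mathbb EH$ positive by matching signs. If $\mathbb E\eta_2$ were non-zero, $S_1$ could make $\mathbb EH$ negative while keeping $\mathbb E\eta_3=0$. Hence $\mathbb E\eta_1=\mathbb E\eta_2=\mathbb E\eta_3=0$.

Every coalition therefore expects zero from $f^3$. It also expects zero from $f^4$ and $f^5$, since each follower matches its own leader, the colors of distinct ordinary coalitions are independent and uniform, and $\psi$ and $\chi$ sum to zero. It receives zero from $f^1$ and $f^2$ by Lemmata 2 and 3. Finally, as $\mathbb E\eta_3=\mathbb EH=0$, its expected payoff from $g$ is $\mathbb E\,\hat v(S,x)=v(S,\pi)$. ∎

**Corollary 1:** *A characteristic function form game is implementable under Nash equilibrium if and only if it is cohesive. In that case, a single game of size 15 implements it under both Nash equilibrium and trembling hand perfect equilibrium.*

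**Proof:** Combine Lemma 1 and Theorem 1. Trembling hand perfect equilibria exist in finite games and are Nash equilibria (Selten, 1975). ∎

### 4.2 The Lower Bound

**Theorem 2:** *Let $r\ge0$ and $k=r+2\le n$. There is a strictly superadditive game with externalities of order at most $r$ whose implementations under Nash equilibrium all have size at least $k\,n^{-k/n}$.*

**Proof:** Let $E$ be the set of pairs $(S,\pi)$ with $S\in\pi$ and $|\pi|=k$. Placing players $1,\dots,k$ in different coalitions and assigning the others freely shows that $|E|\ge k^{n-k+1}$. For $\xi\in[0,1]^E$, extended by zero outside $E$, define:

$$v_\xi(S,\pi)=n|S|^2+\xi(S,\pi)$$

Any merger raises the total of the first term by at least $2n$ and lowers that of the second by at most $n$. So $v_\xi$ is strictly superadditive.

If $|\pi|=k$, then $S$ and any $r$ of the other $r+1$ coalitions determine $\pi$. Assigning the weight $\xi(S,\pi)/(r+1)$ to each of these $r+1$ families expresses $\xi$ in the form (1). Thus $v_\xi$ has externalities of order at most $r$.

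Fix strategy sets with at most $m$ elements each, so that payoff functions $u$ form a real vector space of dimension at most $nm^n$. The statement that $u$ implements $v_\xi$ is a first-order formula in polynomial inequalities. By the Tarski–Seidenberg theorem, the pairs $(u,\xi)$ satisfying it form a semi-algebraic set. Each $u$ implements at most one $v_\xi$, so this set is the graph of a semi-algebraic map. Such maps do not increase dimension (Bochnak, Coste and Roy, 1998, Section 2.8). If $nm^n<|E|$, the image therefore has measure zero in $[0,1]^E$.

Up to relabeling, there are only finitely many choices of strategy sets with $nm^n<|E|$. So for almost every $\xi$, the size $m$ of any implementation satisfies $m^n\ge k^{n-k+1}/n\ge k^nn^{-k}$. ∎

**Corollary 2:** *Let $m(n,r)$ be the least size that suffices to implement, under Nash equilibrium, every cohesive $n$-player game with externalities of order at most $r$. If $r+2\le n/\ln n$, then*

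$$(r+2)/e\le m(n,r)\le2r+15.$$

*For fixed $r$ and all sufficiently large $n$, we have $r+2\le m(n,r)\le2r+15$.*

**Proof:** The factor $n^{-k/n}$ is at least $1/e$ when $k\le n/\ln n$. It tends to 1 for fixed $k$, and $m(n,r)$ is an integer. ∎

## 5. Discussion of the Role of the Non-Cooperative Solution Concept

For strictly superadditive games, Chan's construction gives every coalition a strictly dominant strategy. One game then serves under both Nash equilibrium and rationalizability. Our construction gives up this property, and we now show that any construction of bounded size must do so.

Consider the characteristic function:

$$v^*(S)=2^{\beta(S)},\qquad\beta(S)=\sum_{i\in S}2^{i-1}\tag{8}$$

It is strictly superadditive, since $2^{a+b}>2^a+2^b$ for distinct positive integers $a$ and $b$. By Corollary 1, it has an implementation of size 15 under Nash equilibrium. Its useful feature is that distinct coalitions are worth distinct powers of two. The total $\sum_{S\in\pi}v^*(S)$ therefore determines $\pi$.

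**Theorem 3:** *Let $n\ge3$. Any implementation of $(N,v^*)$ under rationalizability or under pure Nash equilibrium has size at least $\lfloor n/\ln n\rfloor/e$.*

**Proof:** Under either concept, each $\Gamma_\pi$ has a pure solution $x$, and $u_N(x)=\sum_{S\in\pi}v^*(S)$. Distinct partitions thus need distinct profiles. For $k=\lfloor n/\ln n\rfloor$, there are at least $k^{n-k}$ partitions. So the size is at least $k^{1-k/n}\ge k\,n^{-k/n}\ge k/e$. ∎

One might hope that a few randomizing coalitions, such as those of the officers, would be enough to escape this bound. The next theorem rules this out. A *pairing* is a partition into coalitions of two players.

**Theorem 4:** *Fix $m$. For each even $n$, let $\Gamma$ be any implementation of $(N,v^*)$ under Nash equilibrium of size at most $m$. For all but a fraction of pairings $\pi$ that tends to zero as $n\to\infty$, more than $n/(9m^2)$ coalitions randomize in every Nash equilibrium of $\Gamma_\pi$.*

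**Proof:** The *zero pattern* of a list of polynomials at a point records which of them vanish there. We use the theorem of Rónyai, Babai and Ganapathy (2001) that $M$ polynomials of degree at most $d$ in $h$ variables have at most $\binom{Md+h}{h}$ zero patterns.

Let $h=\lfloor n/9\rfloor$, with $n$ large enough that $h\ge1$. Call a pairing $\pi$ *sparse* if $\Gamma_\pi$ has an equilibrium $\sigma$ with $\sum_{S\in\pi}(|\mathrm{supp}\,\sigma_S|-1)\le h$. A pair has at most $m^2$ pure strategies, so the conclusion holds for every pairing that is not sparse.

Describe such a $\sigma$ by a *template* and a vector $t\in\mathbb R^h$. The template consists of one profile $x$ in the support of $\sigma$ and a list of the other support elements, each written as a pair of players with a joint strategy. The vector $t$ gives their probabilities. We pad the list to length $h$ with entries of probability zero that use pairs from $\pi$. Each listed pair puts its remaining probability on its part of $x$, and unlisted players follow $x$. There are at most $m^n(n^2m^2/2)^h$ templates.

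The expected payoff of player $i$ is a polynomial $U_i(t)$ of degree at most $h$, determined by the template without further reference to $\pi$. Consider the $\binom n2$ polynomials $U_i+U_j-v^*(\{i,j\})$. The number of their zero patterns is at most:

$$\binom{\left(\binom n2+1\right)h}{h}\le\Big(\frac{en^2}2\Big)^h$$

Suppose that two sparse pairings $\pi$ and $\pi'$ yield the same template and the same zero pattern. At the vector $t$ belonging to $\pi$, the polynomials of all pairs in $\pi$ and in $\pi'$ then vanish. Summing gives:

$$\sum_{S\in\pi}v^*(S)=\sum_{i\in N}U_i(t)=\sum_{S\in\pi'}v^*(S)$$

Hence $\pi=\pi'$, and there are at most $m^n(n^4m^2)^h$ sparse pairings.

The total number of pairings is $1\cdot3\cdots(n-1)\ge(n/2)!\ge(n/2e)^{n/2}$. The fraction that are sparse is therefore at most $\big(\sqrt{2e}\,m^{11/9}n^{-1/18}\big)^n$, which tends to zero. ∎

## 6. Conclusion

Under Nash equilibrium, the number of strategies needed to implement cohesive games is controlled by the order of their externalities. Without externalities, limiting each player to 15 strategies excludes no cooperative game that was implementable before. Under rationalizability, every fixed limit excludes some strictly superadditive characteristic function. The two concepts, which implement the same games in Chan's Theorems 1 and 3, thus differ sharply once strategy sets are bounded.

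The constants are not settled. A factor of about two separates our bounds for large fixed $r$, and for characteristic functions the least sufficient size lies between 2 and 15. The construction also uses payoffs that are very large relative to the worth function, and we have not determined how far they can be reduced.

## References

Abreu, D. and H. Matsushima (1992). Virtual implementation in iteratively undominated strategies: complete information. *Econometrica* 60, 993–1008.

Bochnak, J., M. Coste and M.-F. Roy (1998). *Real Algebraic Geometry*. Springer.

Chan, J. (2024). Implementations of cooperative games under non-cooperative solution concepts. arXiv:2402.14952.

Daskalakis, C., P. Goldberg and C. Papadimitriou (2009). The complexity of computing a Nash equilibrium. *SIAM Journal on Computing* 39, 195–259.

Hafalir, I. (2007). Efficiency in coalition games with externalities. *Games and Economic Behavior* 61, 242–258.

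Holmström, B. (1982). Moral hazard in teams. *Bell Journal of Economics* 13, 324–340.

Horvitz, D. and D. Thompson (1952). A generalization of sampling without replacement from a finite universe. *Journal of the American Statistical Association* 47, 663–685.

Ichiishi, T. (1981). A social coalitional equilibrium existence lemma. *Econometrica* 49, 369–377.

Ray, D. and R. Vohra (1997). Equilibrium binding agreements. *Journal of Economic Theory* 73, 30–78.

Rónyai, L., L. Babai and M. Ganapathy (2001). On the number of zero-patterns of a sequence of polynomials. *Journal of the American Mathematical Society* 14, 717–735.

Selten, R. (1975). Reexamination of the perfectness concept for equilibrium points in extensive games. *International Journal of Game Theory* 4, 25–55.

von Neumann, J. and O. Morgenstern (1944). *Theory of Games and Economic Behavior*. Princeton University Press.

Zhao, J. (1992). The hybrid solutions of an N-person game. *Games and Economic Behavior* 4, 145–160.
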